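\documentclass[11pt]{article}

\usepackage{fullpage,times,url}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{On the Limitations of Random Features:\\ A Short Proof Using a Single Cosine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yehudai and Shamir showed that under Gaussian inputs in $\reals^d$, a linear combination of random features cannot approximate a single ReLU neuron, unless it has exponentially many terms or exponentially large coefficients. Existing proofs of this fact and its variants go through a correlation bound for periodic functions, or through spherical harmonics. In this paper we give a self-contained proof of about one page, which compares the features and the neuron on \emph{one cosine}. By Plancherel's theorem, some cosine of moderate frequency is almost uncorrelated with the features. By integration by parts, the neuron pointing in the same direction is strongly correlated with it. This yields both lower bounds of Yehudai and Shamir at full strength, with explicit constants, with a target neuron that has no bias, and with $\exp(\Omega(d\log d))$ in place of $\exp(\Omega(d))$. A few more lines remove the dependence on the size of the coefficients.
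\end{abstract}

\section{Introduction}

Many learning guarantees for wide neural networks are obtained by showing that training hardly moves the hidden weights. In this regime the network behaves like a predictor
\[
N(x)=\sum_{i=1}^r u_i f_i(x)~,
\]
in which the features $f_1,\ldots,f_r$ are drawn at random, without regard to the target, and only the coefficients $u_i$ are learned \cite{rahimi}. Such an analysis can only reach targets that some $N$ of reasonable size approximates, so it is natural to ask which targets these are.

Yehudai and Shamir \cite{ys} proved that one ReLU neuron is already out of reach. Suppose that $x$ is a standard Gaussian vector in $\reals^d$, and that the features have $L^2$ norm at most $\exp(cd)$ for a suitable constant $c$. Their main result provides a weight vector $w^*$ of norm $d^3$ and a bias $|b^*|\leq 6d^4+1$ for which, with high probability,
\[
\E_x\left[\left(N(x)-[\inner{w^*,x}+b^*]_+\right)^2\right]\leq\frac{1}{50}
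\qquad\Longrightarrow\qquad
r\cdot\max_i|u_i|\geq \exp(\Omega(d))~.
\]
The result has two forms. For features that begin with a random linear map, every $w^*$ of this norm is hard \cite[Theorem 4.1]{ys}. For arbitrary features, some $w^*$ is hard \cite[Theorem 4.2]{ys}. The proof is indirect. It assembles a sawtooth function from about $6d^2$ neurons, shows that the sawtooth is hard using a lemma on periodic functions from \cite{shamir}, and infers that one of the neurons is hard as well.

In this paper we prove both forms by treating the neuron directly. If $N$ is close to the neuron, then the two have nearly the same correlation with every function $x\mapsto\cos\inner{\xi,x}$. Consider frequencies $\xi$ in the cube $[d/2,d]^d$. The squared correlations of a feature of norm one integrate to at most $(2\pi)^{d/2}$ over all of $\reals^d$, while the cube has volume $(d/2)^d$, so on average over the cube they are tiny. On the other hand, the ReLU has a kink, which makes its correlation with a parallel cosine decay only like $1/\norm{\xi}^2$. Since $\norm{\xi}^2\leq d^3$ on the cube, a neuron of norm $d^3$ in the direction of $\xi$ has correlation at least a constant in absolute value. The coefficients $u_i$ have to make up the difference.

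Section \ref{sec:main} contains the complete argument. Apart from Fubini's theorem and the inequalities of Markov and Cauchy--Schwarz, the only result it quotes is Plancherel's theorem. In Section \ref{sec:consequences} we substitute parameters to obtain the two theorems of \cite{ys}, and then drop the dependence on the coefficients. The positive result on learning polynomials, which \cite{ys} includes for completeness, is a separate matter that we do not address.

\subsection*{Related Work}

We mention here the works closest to ours, and compare the proofs in Appendix \ref{app:comparison}.

\textbf{Lower Bounds for a Single Neuron.} Kamath, Montasser and Srebro \cite{kms} showed that exponentially many features are needed however large the coefficients are, as conjectured in \cite{ys}. Their proof builds on the sawtooth proposition of \cite{ys}. Wu and Long \cite{wulong} removed both the restriction on the coefficients and the adversarial bias, by a spectral analysis for inputs that are uniform on the sphere. Ghorbani et al.\ \cite{ghorbani} determined the asymptotic error for specific families of polynomially many features. Thus it is already known that neither a bias nor a bound on the coefficients is essential, and our contribution is the simpler proof.

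\textbf{Fourier Arguments.} Our ingredients have clear precedents. Barron \cite{barron} used orthogonal sinusoids to bound the power of fixed features, and Hsu et al.\ \cite{hsu} did so for random ReLU features. Applying Plancherel's theorem to a function weighted by the input density is central to Eldan and Shamir \cite{eldan} and to Shamir \cite{shamir}. The latter discusses cosine targets explicitly, and our Proposition \ref{prop:features} is an easy relative of the lemma from that paper used in \cite{ys}. The quadratic decay of the spectrum of a ReLU network in special directions was noted by Rahaman et al.\ \cite{rahaman}. Safran, Reichman and Valiant \cite{srv} used the slow Fourier decay of the Gaussian-weighted maximum function in a lower bound for shallow networks. Finally, the scheme of averaging over directions, applying Markov's inequality and then rotating is taken from \cite{ys}.

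\subsection*{Notation}

We write $[z]_+=\max\{0,z\}$. Throughout, $x$ is a standard Gaussian vector in $\reals^d$, with density $\gamma(x)=(2\pi)^{-d/2}e^{-\norm{x}^2/2}$. Norms of vectors are Euclidean, and for a function $f:\reals^d\to\reals$ we let $\norm{f}^2=\E_x[f(x)^2]$. When $\norm{f}<\infty$, the correlation of $f$ with the cosine of frequency $\xi\in\reals^d$ is
\[
C_f(\xi)=\E_x\left[f(x)\cos\inner{\xi,x}\right]~.
\]
It is linear in $f$, and $|C_f(\xi)|\leq\norm{f}$. Random functions are assumed to be jointly measurable in their randomness and their input. A random tuple $(f_1,\ldots,f_r)$ is \emph{rotation invariant} if it has the same distribution as $(f_1\circ O,\ldots,f_r\circ O)$ for every orthogonal matrix $O$.

\section{Random Features Cannot Approximate a Single Neuron}\label{sec:main}

Everything in this paper follows from the next theorem, in which the norm $R$ of the target weights is a free parameter. The setting of \cite{ys} is $R=d^3$.

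\begin{theorem}\label{thm:main}
Let $d,r\geq 1$, $M>0$ and $R\geq 40000$, and let $(f_1,\ldots,f_r)$ be a random tuple of functions from $\reals^d$ to $\reals$ with $\norm{f_i}\leq M$ for all $i$. Then there is $w^*\in\reals^d$ with $\norm{w^*}=R$ that has the following property. For each $\delta\in(0,1)$, with probability at least $1-\delta$ over the features, every $u\in\reals^r$ with
\begin{equation}\label{eq:approx}
\left\|\sum_{i=1}^r u_if_i(x)-[\inner{w^*,x}]_+\right\|^2\leq\frac{1}{50}
\end{equation}
satisfies
\begin{equation}\label{eq:bound}
r\cdot\max_i|u_i|~\geq~\sqrt{r}\,\norm{u}~\geq~\frac{\sqrt{\delta}}{6M}\left(\frac{R}{8\pi d}\right)^{d/4}.
\end{equation}
If the tuple is rotation invariant, then every $w^*$ of norm $R$ has this property.
\end{theorem}

Note that the features need not be independent, and that $u$ may depend on both the features and the target. The proof has three steps: an upper bound on the correlation of a feature with a cosine, a lower bound on the correlation of a neuron with a cosine, and a comparison of the two.

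\subsubsection*{Step 1: A Feature is Almost Uncorrelated with Most Cosines}

\begin{proposition}\label{prop:features}
If $\norm{f}<\infty$ and $\xi$ is uniform on a cube of side length $s$ in $\reals^d$, then
\[
\E_\xi\left[C_f(\xi)^2\right]\leq\left(\frac{2\pi}{s^2}\right)^{d/2}\norm{f}^2~.
\]
\end{proposition}

\begin{proof}
The function $f\gamma$ is Lebesgue integrable and square integrable, and $C_f(\xi)$ is the real part of its Fourier transform $\int f(x)\gamma(x)e^{-\mathrm{i}\inner{\xi,x}}dx$. By Plancherel's theorem and $\gamma\leq(2\pi)^{-d/2}$,
\[
\int_{\reals^d}C_f(\xi)^2\,d\xi~\leq~(2\pi)^d\int_{\reals^d}f(x)^2\gamma(x)^2\,dx~\leq~(2\pi)^{d/2}\norm{f}^2~.
\]
Now restrict the integral on the left to the cube, and divide by its volume $s^d$.
\end{proof}

\subsubsection*{Step 2: A ReLU is Correlated with Every High-Frequency Cosine}

\begin{proposition}\label{prop:relu}
If $z$ is a standard Gaussian variable in $\reals$ and $t\geq 100$, then
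\[
\left|\E_z\left[[z]_+\cos(tz)\right]\right|\geq\frac{1}{3t^2}~.
\]
\end{proposition}

\begin{proof}
Let $\phi$ be the density of $z$, and let $h(z)=z\phi(z)$. Since $h$ and its derivatives vanish at infinity, integrating by parts three times gives
\[
\E_z\left[[z]_+\cos(tz)\right]=\int_0^\infty h(z)\cos(tz)\,dz=-\frac{h'(0)}{t^2}+\frac{1}{t^3}\int_0^\infty h'''(z)\sin(tz)\,dz~.
\]
Here $h'(0)=1/\sqrt{2\pi}>0.398$. Also $h'''(z)=-(z^4-6z^2+3)\phi(z)$, so the last integral has absolute value at most $\frac12\E_z[z^4+6z^2+3]=6$. The claim follows because $0.398-6/100>1/3$.
\end{proof}

\subsubsection*{Step 3: Comparing the Two Correlations}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define
\[
s=\sqrt{\frac{R}{4d}}~,\qquad S(\xi)=\sum_{i=1}^r C_{f_i}(\xi)^2~,\qquad B=rM^2\left(\frac{8\pi d}{R}\right)^{d/2}.
\]
By Proposition \ref{prop:features}, the average of $S$ over the cube $[s,2s]^d$ is at most $B$ for every realization of the features. By Fubini's theorem, there is therefore a deterministic $\xi$ in this cube with $\E[S(\xi)]\leq B$, the expectation being over the features. We will use only the following two facts about $\xi$:
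\begin{equation}\label{eq:xi}
\E[S(\xi)]\leq B\qquad\text{and}\qquad \frac{R}{4}\leq\norm{\xi}^2\leq R~.
\end{equation}

Let $t=\norm{\xi}$, so that $t\geq 100$. Take $w^*=R\,\xi/t$, and let $g(x)=[\inner{w^*,x}]_+$. The variable $z=\inner{\xi,x}/t$ is a standard Gaussian, so by Proposition \ref{prop:relu},
\[
|C_g(\xi)|=R\left|\E_z\left[[z]_+\cos(tz)\right]\right|\geq\frac{R}{3t^2}\geq\frac13~.
\]
If $N=\sum_i u_if_i$ satisfies \eqref{eq:approx}, then $|C_N(\xi)-C_g(\xi)|\leq\norm{N-g}\leq 1/\sqrt{50}<1/6$. Hence, by Cauchy--Schwarz,
\[
\frac16~\leq~|C_N(\xi)|~=~\left|\sum_{i=1}^r u_iC_{f_i}(\xi)\right|~\leq~\norm{u}\sqrt{S(\xi)}~.
\]
By Markov's inequality, $S(\xi)\leq B/\delta$ with probability at least $1-\delta$. On this event, which does not involve $u$, we get $\norm{u}\geq\frac16\sqrt{\delta/B}$. This is the second inequality in \eqref{eq:bound}, and the first holds for every vector $u$.

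Finally, suppose that the tuple is rotation invariant. For an orthogonal $O$, the vector $Ox$ is again a standard Gaussian, so $C_f(O\xi)=C_{f\circ O}(\xi)$, and therefore $\E[S(O\xi)]=\E[S(\xi)]$. Thus $O\xi$ also satisfies \eqref{eq:xi}, and the argument above applies to $Ow^*$. Every vector of norm $R$ is of this form.
\end{proof}

\section{Limitations of Random Feature Models}\label{sec:consequences}

We now recover the two theorems of \cite{ys}. They assert the existence of suitable universal constants $c_1,c_2,c_3$. In fact $c_2,c_3>0$ can be chosen arbitrarily, so we fix any such pair and let
\[
c_1=\max\left\{35,\ 6\exp(2c_2+4c_3)\right\}~.
\]
For $d>c_1$ we will apply Theorem \ref{thm:main} with
\begin{equation}\label{eq:params}
R=d^3~,\qquad M=\exp(c_2d)~,\qquad \delta=\exp(-2c_3d)~.
\end{equation}
Then $R\geq 35^3>40000$ and $\delta<\exp(-c_3d)$. Since $8\pi<36$, the right-hand side of \eqref{eq:bound} is at least
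\begin{equation}\label{eq:value}
\frac16\exp\left(-(c_2+c_3)d\right)\left(\frac{d}{6}\right)^{d/2}~\geq~\frac16\exp(c_3d)~.
\end{equation}

\subsection{Features with a Random First Layer}

The first setting covers neural networks of any depth whose first layer is drawn at random.

\begin{theorem}\label{thm:linear}
Let $d>c_1$, and let $W\in\reals^{k\times d}$ have independent rows, each uniform on the unit sphere. Let $\Fcal$ be a family of functions $f:\reals^k\to\reals$ such that $x\mapsto f(Wx)$ always has norm at most $\exp(c_2d)$. Fix any $w^*$ with $\norm{w^*}=d^3$ and any $f_1,\ldots,f_r\in\Fcal$. Then with probability greater than $1-\exp(-c_3d)$ over $W$, for all $u\in\reals^r$,
\[
\left\|\sum_{i=1}^r u_if_i(Wx)-[\inner{w^*,x}]_+\right\|^2\leq\frac1{50}
\qquad\Longrightarrow\qquad
r\cdot\max_i|u_i|\geq\frac16\exp(c_3d)~.
\]
\end{theorem}

This gives \cite[Theorem 4.1]{ys} with $b^*=0$, and with the factor $\frac{1}{200d^4}$ there improved to $\frac16$.

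\begin{proof}
For every orthogonal $O$, the matrices $WO$ and $W$ have the same distribution. So the tuple of features $x\mapsto f_i(Wx)$ is rotation invariant. Apply Theorem \ref{thm:main} with the parameters in \eqref{eq:params}, and use \eqref{eq:value}.
\end{proof}

\subsection{Arbitrary Features and Kernels}

The second setting assumes nothing about how the features are computed. It includes kernel predictors, whose features are $K(x_i,\cdot)$ for randomly sampled inputs $x_i$.

\begin{theorem}\label{thm:general}
Let $d>c_1$, and let $D$ be any distribution over $r$-tuples of functions from $\reals^d$ to $\reals$, each of norm at most $\exp(c_2d)$. Then there is $w^*$ with $\norm{w^*}=d^3$ such that with probability greater than $1-\exp(-c_3d)$ over $(f_1,\ldots,f_r)\sim D$, for all $u\in\reals^r$,
\[
\left\|\sum_{i=1}^r u_if_i(x)-[\inner{w^*,x}]_+\right\|^2\leq\frac1{50}
\qquad\Longrightarrow\qquad
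r\cdot\max_i|u_i|\geq\frac16\exp(c_3d)~.
\]
\end{theorem}

This gives \cite[Theorem 4.2]{ys} with the same two improvements. In addition, the failure probability $r\exp(-c_3d)$ there loses its factor of $r$.

\begin{proof}
Apply Theorem \ref{thm:main} with the parameters in \eqref{eq:params}, and use \eqref{eq:value}.
\end{proof}

\subsection{Coefficients of Unbounded Size}

Applying Theorem \ref{thm:main} to an orthonormal basis of the span of the features gives a bound on $r$ alone, of the kind first obtained in \cite{kms,wulong}.

\begin{theorem}\label{thm:dimension}
Let $R\geq 40000$, and let $(f_1,\ldots,f_r)$ be a random tuple of functions on $\reals^d$ with finite norms. Then there is $w^*$ with $\norm{w^*}=R$ such that for each $\delta\in(0,1)$, if
\[
r<\frac{\delta}{36R^2}\left(\frac{R}{8\pi d}\right)^{d/2},
\]
then with probability at least $1-\delta$ no $u\in\reals^r$ satisfies \eqref{eq:approx}. If the tuple is rotation invariant, this holds for every $w^*$ of norm $R$.
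\end{theorem}

\begin{proof}
Let $e_1,\ldots,e_r$ be the Gram--Schmidt orthonormalization of $f_1,\ldots,f_r$, with $e_i=0$ whenever $f_i$ lies in the span of its predecessors. This procedure commutes with the linear isometries $f\mapsto f\circ O$, so it preserves rotation invariance. Apply Theorem \ref{thm:main} to $(e_1,\ldots,e_r)$ with $M=1$. If $N=\sum_iu_if_i$ satisfies \eqref{eq:approx}, then we can write $N=\sum_iv_ie_i$ with
$\norm{v}=\norm{N}\leq R/\sqrt2+1/\sqrt{50}\leq R$.
On the event of Theorem \ref{thm:main}, this gives $rR^2\geq r\norm{v}^2\geq\frac{\delta}{36}\left(\frac{R}{8\pi d}\right)^{d/2}$, contrary to the assumption on $r$.
\end{proof}

\begin{remark}
The norm $d^3$ is more than is needed. For fixed $\delta$ and $M$, the bounds of Theorems \ref{thm:main} and \ref{thm:dimension} are $\exp(\Omega(d))$ already for $R=26d$, and they are $\exp(\Omega(d\log d))$ for $R=d^2$ or $R=d^3$. For arbitrary features, the order $d\log d$ in Theorem \ref{thm:dimension} cannot be improved. Indeed, by the usual volume argument, the sphere of radius $R$ has a $\frac18$-net of at most $(1+16R)^d$ points. Take the corresponding neurons as features. Since $\left\|[\inner{w,x}]_+-[\inner{w',x}]_+\right\|\leq\norm{w-w'}$, every target is within squared distance $\frac1{64}$ of one of them.
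\end{remark}

\begin{thebibliography}{99}

\bibitem{bach}
F.~Bach.
Breaking the curse of dimensionality with convex neural networks.
\emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem{barron}
A.~R. Barron.
Universal approximation bounds for superpositions of a sigmoidal function.
\emph{IEEE Transactions on Information Theory}, 39(3):930--945, 1993.

\bibitem{eldan}
R.~Eldan and O.~Shamir.
The power of depth for feedforward neural networks.
In \emph{Conference on Learning Theory}, 2016.

\bibitem{ghorbani}
B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari.
Linearized two-layers neural networks in high dimension.
\emph{Annals of Statistics}, 49(2), 2021.

\bibitem{goel}
S.~Goel, A.~Gollakota, Z.~Jin, S.~Karmalkar, and A.~Klivans.
Superpolynomial lower bounds for learning one-layer neural networks using gradient descent.
In \emph{International Conference on Machine Learning}, 2020. arXiv:2006.12011.

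\bibitem{hsu}
D.~Hsu, C.~Sanford, R.~A. Servedio, and E.~V. Vlatakis-Gkaragkounis.
On the approximation power of two-layer networks of random ReLUs.
In \emph{Conference on Learning Theory}, 2021. arXiv:2102.02336.

\bibitem{kms}
P.~Kamath, O.~Montasser, and N.~Srebro.
Approximate is good enough: Probabilistic variants of dimensional and margin complexity.
In \emph{Conference on Learning Theory}, 2020. arXiv:2003.04180.

\bibitem{rahaman}
N.~Rahaman, A.~Baratin, D.~Arpit, F.~Draxler, M.~Lin, F.~A. Hamprecht, Y.~Bengio, and A.~Courville.
On the spectral bias of neural networks.
In \emph{International Conference on Machine Learning}, 2019. arXiv:1806.08734.

\bibitem{rahimi}
A.~Rahimi and B.~Recht.
Random features for large-scale kernel machines.
In \emph{Advances in Neural Information Processing Systems}, 2007.

\bibitem{srv}
I.~Safran, D.~Reichman, and P.~Valiant.
How many neurons does it take to approximate the maximum?
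In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2024. arXiv:2307.09212.

\bibitem{shamir}
O.~Shamir.
Distribution-specific hardness of learning neural networks.
\emph{Journal of Machine Learning Research}, 19, 2018. arXiv:1609.01037.

\bibitem{wulong}
L.~Wu and J.~Long.
A spectral-based analysis of the separation between two-layer neural networks and linear methods.
\emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2108.04964.

\bibitem{ys}
G.~Yehudai and O.~Shamir.
On the power and limitations of random features for understanding neural networks.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1904.00687.

\end{thebibliography}

\appendix

\section{Comparison to Previous Proofs}\label{app:comparison}

\subsection{Proofs via Periodic Functions}

In \cite{ys} the oscillating function is itself the target of an intermediate lower bound, so it has to be built from neurons. One must then check that it is odd and periodic on a long interval, bound its norm from below, control its tails outside the interval, and invoke \cite[Lemma 5]{shamir}, whose proof is a separate Fourier argument. A further reduction passes from the sawtooth to one of its neurons, without identifying which. The proof in \cite{kms} keeps the sawtooth proposition, and combines it with a lower bound in terms of the statistical query dimension.

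Two changes remove these steps. First, our oscillating function is only a test function. It need not be a network, so a plain cosine will do, and Proposition \ref{prop:relu} replaces both the construction and the reduction. Second, Proposition \ref{prop:relu} holds for all large frequencies, so the length of $\xi$ may vary while the length of $w^*$ stays fixed. We can therefore average over a solid cube instead of a sphere. Plancherel's theorem gives no direct control on a sphere, which has measure zero, but on a cube it gives the required bound at once.

\subsection{Proofs via Orthogonal Polynomials}

Wu and Long \cite{wulong} express the best average error as the tail of the spectrum of a kernel on the sphere. They diagonalize this kernel using spherical harmonics and the Funk--Hecke formula, and then derive non-asymptotic estimates from the Gamma-function expressions for the eigenvalues in \cite{bach}. Their method gives more than ours, including matching upper bounds and results for many other activations, but this machinery is not needed for the theorems considered here.

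For Gaussian inputs one could similarly work with Hermite expansions, as is common in statistical query lower bounds (e.g.\ \cite{goel}). That route calls for the Hermite coefficients of the ReLU and their asymptotics, the formula for inner products of Hermite ridge functions, and an estimate showing that random directions are far from parallel. In our proof, the only estimate on the ReLU is the integration by parts in Step 2, and the only fact of high-dimensional geometry is that a cube of side $s$ has volume $s^d$.

\end{document}
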